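# Which Row, Column and Vector Factors Can Coexist? A Dimension-Free Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor structure of a matrix-valued time series can be read from three spectra: those of its row, column and vectorised second moment matrices. This paper determines, up to a universal constant, which triples of spectra can occur together when no Kronecker structure is assumed. We give one explicit family of inequalities which every such triple satisfies exactly. Conversely, any triple satisfying them lies within a factor 8000, eigenvalue by eigenvalue, of a triple that occurs. The constant depends neither on the dimensions nor on the spread of the eigenvalues. Equivalently, we describe the Kronecker cone of the three-party quantum marginal problem up to a constant factor in each coordinate. As an application, we fix the numbers of strong row and column factors, with the other row and column eigenvalues of order one, and find the orders of magnitude of all compatible vectorised spectra that are bounded away from zero. In this setting, a strong vector factor can be invisible along both rows and columns if and only if the two dimensions are of the same order, and a one-way structure forces a diverging number of vector factors.

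## 1 Introduction

Trade flows between countries, indicators recorded for several economies, and portfolios sorted on two characteristics all arrive as a sequence $\{X_t,1\le t\le T\}$ of $p_1\times p_2$ matrices. There are two common ways to reduce their dimension. One stacks the entries and fits a vector factor model, $\mathrm{Vec}(X_t)=\Lambda f_t+u_t$, with $k$ factors. The other keeps the array and fits the model $X_t=RF_tC'+E_t$ of Wang, Liu and Chen (2019), with $k_1$ row factors and $k_2$ column factors.

### 1.1 The three spectra of a matrix-valued time series

In both approaches, factors are counted by looking for large eigenvalues. For a series with constant second moments, the relevant matrices are

$$\Sigma=E[\mathrm{Vec}(X_t)\mathrm{Vec}(X_t)'],\qquad \Sigma_1=E(X_tX_t'),\qquad \Sigma_2=E(X_t'X_t).$$

The last two are the partial traces of $\Sigma$. He, Kong, Trapani and Yu (2021), henceforth HKTY, test for row and column factors through

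$$M_c=\frac1{Tp_2}\sum_{t=1}^TX_tX_t',\qquad M_r=\frac1{Tp_1}\sum_{t=1}^TX_t'X_t,$$

whose expectations are $\Sigma_1/p_2$ and $\Sigma_2/p_1$. They distinguish a two-way structure, a one-way structure, and the absence of factors.

HKTY close with a warning. They exhibit strong vector factors, with loadings not of Kronecker form, which produce no large eigenvalue in either $EM_c$ or $EM_r$ when $p_1/p_2$ is bounded. The three spectra can therefore disagree. Cen and Lam (2025) have since developed a test for the Kronecker form of the loadings. What the spectra can look like without that form is a separate matter.

### 1.2 The question of interest and the contribution of this paper

We ask: *which orders of magnitude can the eigenvalues of $\Sigma_1$, $\Sigma_2$ and $\Sigma$ have simultaneously?* In particular, *what does a finding of $k_1$ row factors and $k_2$ column factors imply for the vectorised data?*

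The exact version of the first question is known as the quantum marginal problem. Klyachko (2004) solved it in each fixed dimension, by inequalities generated through Schubert calculus. The solution set is the Kronecker cone. Minimal lists of inequalities are known only in small formats (Vergne and Walter, 2017). Bulois, Denis and Ressayre (2025) find 64,792 classes of them for $7\times7\times7$ arrays. The algorithm of Bürgisser et al. (2018) tests a given numerical triple with an additive tolerance. In numerical analysis, the problem was posed by Hackbusch and Uschmajew (2017), and Domanov, Stegeman and De Lathauwer (2017) solved it for the three largest eigenvalues of cubic arrays.

Closest to our aim are explicit inequalities valid in every dimension. These include Klyachko's bound on the largest eigenvalue, the inequalities of Ressayre (2019), and the recent family of Morelli (2026). The last is complete up to dimension four and incomplete from dimension five onwards. As far as we know, none of these families comes with a bound, uniform in the dimension, on how far a triple satisfying it can be from one that occurs. Factor analysis needs such a bound, because the dimensions diverge and factors are defined by rates.

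We provide a family with this property (Theorems 1 and 2). It does not replace Klyachko's exact description, since it loses a constant. In exchange, it takes one line to state and controls every eigenvalue in relative terms, with no shift of its index. We then answer the second question for strong row and column factors (Theorem 3), and treat a bounded number of factors of arbitrary strength (Corollary 2).

Section 2 states the results on spectra, Section 3 applies them to factor models, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

*Notation.* A *spectrum* is a non-increasing, non-negative sequence with finitely many non-zero terms. Lists of eigenvalues are padded with zeros. Sums, maxima and inequalities of spectra are taken termwise, and symmetric matrices carry the positive semidefinite order. We write $|a|=\sum_ia_i$ and $a_{>I}=(a_{I+1},a_{I+2},\dots)$. The subsequence of $a$ indexed by a set $A$ is $a_A$, and $x^{[m]}$ is the number $x$ repeated $m$ times. Finally, $N=p_1p_2$.

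## 2 Spectra

### 2.1 Definitions

A triple of spectra $(a,b,c)$ is *attainable* if there are real matrices $V_1,\dots,V_n$ of a common size such that $a$, $b$ and $c$ are the respective spectra of

$$\Sigma_1=\sum_hV_hV_h',\qquad\Sigma_2=\sum_hV_h'V_h,\qquad\Sigma=\sum_h\mathrm{Vec}(V_h)\mathrm{Vec}(V_h)'.\tag1$$

These are exactly the triples that a random matrix can produce. If $a$ and $b$ have at most $p_1$ and $p_2$ non-zero terms, rotating and deleting zero rows and columns shows that the size can be taken to be $p_1\times p_2$.

We say that $(a,b)$ *carries* $c$, and write $c\preceq(a,b)$, if $(a^*,b^*,c)$ is attainable for some $a^*\le a$ and $b^*\le b$. For $r\ge1$, define

$$\omega(a,b)=\sum_i\min(a_i,b_i),\qquad w_r(a,b)=\min_{I,J\ge0,\ IJ<r}\big\{\omega(a_{>I},b)+\omega(a,b_{>J})\big\}.\tag2$$

### 2.2 The deletion inequalities

We say that $c$ satisfies the *deletion inequalities* for $(a,b)$ if, for all index sets $A$ and $B$,

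$$\boxed{\ \sum_{r\ge1}\big(c_r-w_r(a_A,b_B)\big)_+\ \le\ \sum_{i\notin A}a_i+\sum_{j\notin B}b_j\ }\tag3$$

Here $w_r(a_A,b_B)$ bounds the $r$-th eigenvalue that the retained rows and columns can support. Any excess must be paid for by the variance of the deleted ones. Since $w_r$ is a minimum of linear functions, (3) is a finite system of linear inequalities in each dimension.

**Theorem 1.** *Let $a,b,c$ be arbitrary spectra.*

*(i) If $c\preceq(a,b)$, then (3) holds.*

*(ii) If (3) holds, then $c\preceq(3800\,a,\,3800\,b)$.*

Two special cases of part (i) are known. Deleting nothing gives $c_r\le w_r(a,b)$. For $r=1$, this is the bound $c_1\le\omega(a,b)$ of Klyachko (2004, Theorem 6.3.1). Keeping the first $I$ rows and $J$ columns gives

$$\sum_{r>IJ}c_r\le|a_{>I}|+|b_{>J}|,$$

which also follows from the truncation bound of De Lathauwer, De Moor and Vandewalle (2000).

The substance of the theorem is part (ii), and it needs sets other than initial segments. For $n\ge4$, take

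$$a=\big((n^{-1})^{[n]},(n^{-4})^{[n^5]}\big),\qquad b=(n^{-1})^{[n^2]},\qquad c=1^{[n]}.$$

Deleting the first $n$ rows leaves $w_r\le n^{-2}$, so $c/\kappa$ satisfies (3) only if $\kappa\ge n/2$. Yet $c/2$ satisfies (3) whenever $A$ and $B$ are initial segments. Indeed, either the right-hand side is at least $n/2$, or the first $n$ rows and more than $n^2/2$ columns remain, in which case $w_r\ge1/2$ for all $r\le n$.

### 2.3 The attainable triples

For non-zero spectra $a,b,c$, let $\kappa(a,b,c)$ be the smallest $\kappa$ such that the deletion inequalities hold for each of

$$c/\kappa\ \text{ and }(a,b),\qquad a/\kappa\ \text{ and }(b,c),\qquad b/\kappa\ \text{ and }(a,c).$$

Let $D(a,b,c)$ be the infimum of those $D$ for which some attainable triple satisfies

$$a\le a^*\le Da,\qquad b\le b^*\le Db,\qquad c\le c^*\le Dc.$$

Both quantities are infinite if no such number exists.

**Theorem 2.** *For all non-zero spectra $a,b,c$,*

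$$\kappa(a,b,c)\le D(a,b,c)\le8000\,\kappa(a,b,c).$$

Thus a sequence of triples, of any dimensions, gives the orders of magnitude of the eigenvalues of some sequence of random matrices if and only if $\kappa$ stays bounded. We then call it *attainable in order*. No eigen-gap or condition number enters the criterion.

## 3 The number and strength of factors

In this section $\min(p_1,p_2)\to\infty$ along an arbitrary sequence. The constants implicit in $\lesssim$ and $\asymp$ depend neither on the dimensions nor on the index of an eigenvalue.

### 3.1 Strong row and column factors

Fix $k_1,k_2\ge0$. We say that $\Sigma$ has *type* $(k_1,k_2)$ if the first $k_1$ eigenvalues of $EM_c$ are of order $p_1$, the first $k_2$ eigenvalues of $EM_r$ are of order $p_2$, and all the other eigenvalues of these two matrices are of order one. This is the pattern that the tests of HKTY are designed to find. It means that the spectra of $\Sigma_1$ and $\Sigma_2$ have the orders of

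$$a=\big(N^{[k_1]},p_2^{[p_1-k_1]}\big),\qquad b=\big(N^{[k_2]},p_1^{[p_2-k_2]}\big).\tag4$$

**Theorem 3.** *Let $p_1\ge p_2$ and $c_1\ge\dots\ge c_N\ge1$. There are matrices $\Sigma$ of type $(k_1,k_2)$ with $\lambda_r(\Sigma)\asymp c_r$ for all $r\le N$ if and only if*

$$|c|\lesssim N,\qquad c_{k_1k_2+1}\lesssim p_1+p_2^2,\qquad c_{k_1p_2+1}\lesssim p_2^2,\tag5$$

$$c_{\lceil k_1/k_2\rceil}+\sum_{j\le p_2}\min(c_j,p_1)\gtrsim N\quad\text{when }k_1>0,\tag6$$

$$c_{\lceil k_2/k_1\rceil}+\sum_{i\le p_1}\min(c_i,p_2)\gtrsim N\quad\text{when }k_2>0.\tag7$$

*The first term of (6) is omitted if $k_2=0$, and that of (7) if $k_1=0$.*

We discuss the three possible findings in turn.

*No row or column factors.* When $k_1=k_2=0$, the conditions reduce to $|c|\lesssim N$ and $c_1\lesssim p_2^2$. Every such spectrum can be hidden from both matrices, however many large eigenvalues it has. A strong vector factor, with $c_1\asymp N$, can be hidden if and only if $p_1\asymp p_2$. The requirement that $p_1/p_2$ be bounded in the example of HKTY is therefore unavoidable.

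*A one-way structure.* When $k_1>0=k_2$, condition (6) says that $c_{\lceil\delta p_2\rceil}\gtrsim p_1$ for some fixed $\delta>0$. HKTY model this case with a factor matrix of growing dimension. The theorem shows that some such growth is forced: no $\Sigma$ with a bounded number of diverging eigenvalues has this type.

*A two-way structure.* When $k_1,k_2>0$, the spectrum $c=(p_1^{[p_2]},p_2^{[p_1]},1,\dots,1)$ satisfies (5)–(7). A two-way finding therefore need not involve any strong vector factor.

If the vectorised data do follow a strong factor model, the conditions become arithmetic.

**Corollary 1.** *Fix $k,k_1,k_2\ge0$. Type $(k_1,k_2)$ is compatible with $\Sigma$ having $k$ eigenvalues of order $N$, and all others of order one, if and only if*

$$k_1\le k\,k_2,\qquad k_2\le k\,k_1,\qquad\text{and either }\ k\le k_1k_2\ \text{ or }\ p_1\asymp p_2.$$

The bound $k\le k_1k_2$ is usually derived from the Kronecker form of the loadings. In this setting, it holds without that form whenever the panel is unbalanced.

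### 3.2 Remarks

#### 3.2.1 Weak factors

Let $\mu_r(a,b)=\max_{ij\ge r}\min(a_i,b_j)$.

**Corollary 2.** *Fix $k_0\ge1$. Let $a$, $b$ and $c$ have $p_1$, $p_2$ and $N$ non-zero terms. Suppose that, after the first $k_0$, these terms equal $p_2$, $p_1$ and $1$ respectively. Then $(a,b,c)$ is attainable in order if and only if, for all $r\le k_0$,*

$$c_r\lesssim\mu_r(a,b)+\min(p_1,p_2)^2,\qquad a_r\lesssim\mu_r(b,c)+p_2,\qquad b_r\lesssim\mu_r(a,c)+p_1.$$

The leading eigenvalues may diverge here at arbitrary, unrelated rates.

#### 3.2.2 Sample matrices

Put $\widehat\Sigma=T^{-1}\sum_t\mathrm{Vec}(X_t)\mathrm{Vec}(X_t)'$. Taking $V_t=X_t/\sqrt T$ in (1) shows that the spectra of $p_2M_c$, $p_1M_r$ and $\widehat\Sigma$ satisfy (3) in every sample.

Conversely, let the $X_t$ be i.i.d. centred Gaussian, with $T\ge16N$. The singular values of a $T\times N$ standard Gaussian matrix lie in $[\sqrt T-\sqrt N-x,\sqrt T+\sqrt N+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\Sigma/4\le\widehat\Sigma\le9\Sigma/4$ with probability at least $1-2e^{-T/32}$. Partial traces preserve these bounds, so every pattern that is attainable in order also appears in long samples.

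## 4 Discussion and conclusions

Up to a universal constant, the deletion inequalities are the only restrictions linking the row, column and vectorised spectra. They show precisely what the orders of the row and column eigenvalues reveal about the vectorised data when the Kronecker form is in doubt.

Several questions remain. We have not tried to optimise the constant, and we do not know its best value. Our constructions control eigenvalues only, and impose no bound on individual loadings. The projected covariance matrices of HKTY contain information beyond the three spectra, and are not covered here. Finally, it would be useful to have an equally explicit criterion for tensor-valued series.

## Supplementary Material

### A Preliminary lemmas

The partial traces in (1) are linear in $\Sigma$ and preserve positive semidefiniteness, so they preserve order. Replacing each $V_h$ by $O_1V_hO_2'$, with $O_1,O_2$ orthogonal, we can make both of them diagonal and sorted without changing any spectrum.

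**Lemma 1.** *(i) Attainability is preserved by permuting $a,b,c$ and by multiplying all three by a positive number.*

*(ii) If $c\preceq(a,b)$ and $\tilde c\le c$, then $\tilde c\preceq(a,b)$.*

*(iii) If $c\preceq(a,b)$ and $\tilde c\preceq(\tilde a,\tilde b)$, then $\max(c,\tilde c)\preceq(a+\tilde a,b+\tilde b)$.*

*Proof.* The non-zero eigenvalues of $\Sigma$ are those of the matrix with entries $\mathrm{tr}(V_h'V_g)$. So $a,b,c$ are the spectra of the Gram matrices of the three families of parallel slices of the array $(V_h)_{ij}$, which gives (i). For (ii), lower the eigenvalues of $\Sigma$ while keeping its eigenvectors. For (iii), pad to a common size, make the partial traces diagonal and sorted, add the two matrices $\Sigma$, and use (ii). ∎

**Lemma 2.** *The sum of two attainable triples is attainable.*

*Proof.* We use the real form of Kirwan's convexity theorem (O'Shea and Sjamaar, 2000, Theorem 3.1), which states the following. Let a compact connected Lie group with involution $\sigma$ act on a connected symplectic manifold $M$, with proper moment map $\Phi$. Let $\tau$ be an antisymplectic involution, with non-empty fixed set $M^\tau$, such that $\tau(gm)=\sigma(g)\tau(m)$ and $\Phi\circ\tau=-\sigma\circ\Phi$. Let $\mathfrak a$ be maximal abelian in the $(-1)$-eigenspace of $\sigma$, and let $\mathfrak t_+^*$ be a compatible Weyl chamber. Then $\Phi(M^\tau)\cap\mathfrak t_+^*=\Phi(M)\cap\mathfrak t_+^*\cap\mathfrak a^*$, and this set is convex.

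Take $M=\mathbb C^{n_1}\otimes\mathbb C^{n_2}\otimes\mathbb C^{n_3}$ and the group $U(n_1)\times U(n_2)\times U(n_3)$, with $\sigma$ and $\tau$ complex conjugation. Up to normalisation, $\Phi$ is the triple of Gram matrices. It is proper, because each has trace equal to the squared norm of the array. Here $\mathfrak a=\mathfrak t$, and $\Phi(M^\tau)\cap\mathfrak t_+^*$ is the set of triples attained by real arrays of this format. That set is therefore a convex cone. Any two arrays can be padded to a common format. ∎

**Lemma 3.** *If $\Sigma_1\le\mathrm{diag}(a)$ and $\Sigma_2\le\mathrm{diag}(b)$, then $\lambda_r(\Sigma)\le w_r(a,b)$ for all $r$.*

*Proof.* Suppose $\lambda_r(\Sigma)>0$, and let $IJ<r$. The span of the first $r$ eigenvectors contains a vector $\mathrm{Vec}(V)$ with $\|V\|_F^2=\lambda_r(\Sigma)$ and $V_{ij}=0$ whenever $i\le I$ and $j\le J$. Then $\mathrm{Vec}(V)\mathrm{Vec}(V)'\le\Sigma$, so $VV'\le\mathrm{diag}(a)$ and $V'V\le\mathrm{diag}(b)$.

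Let $Z$ consist of the rows of $V$ after the $I$-th. Then $ZZ'\le\mathrm{diag}(a_{>I})$ and $Z'Z\le\mathrm{diag}(b)$. The $i$-th squared singular value of $Z$ is thus at most $\min(a_{I+i},b_i)$, and $\|Z\|_F^2\le\omega(a_{>I},b)$. Likewise, the columns after the $J$-th have total squared norm at most $\omega(a,b_{>J})$. These two submatrices contain all non-zero entries of $V$. ∎

For $r=1$, this is the argument in Morelli (2026, Lemma 2). The next lemma is a standard form of the theorem of Beck and Fiala (1981).

**Lemma 4.** *Let $G$ be a non-negative matrix with column sums at most $5$, and let $x\in[0,1]^n$. There is $z\in\{0,1\}^n$ with $\|Gz-Gx\|_\infty\le5$.*

*Proof.* Call a row active if its entries at the currently fractional coordinates sum to more than $5$. While fractional coordinates remain, they outnumber the active rows. We can therefore move them, keeping all active rows constant, until one reaches $0$ or $1$. Repeat until none is fractional. A row that is inactive stays inactive, and from then on its value changes by at most $5$. ∎

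### B Proof of Theorem 1

**Part (i).** Choose $\Sigma$ with spectrum $c$, $\Sigma_1\le\mathrm{diag}(a)$ and $\Sigma_2\le\mathrm{diag}(b)$. Let $\tilde c$ be the spectrum of its principal submatrix indexed by $A\times B$. The partial traces of this submatrix are at most $\mathrm{diag}(a_A)$ and $\mathrm{diag}(b_B)$, so $\tilde c_r\le w_r(a_A,b_B)$ by Lemma 3. Interlacing gives $\tilde c_r\le c_r$.

The left-hand side of (3) is therefore at most $|c|-|\tilde c|$. This is the sum of the diagonal entries of $\Sigma$ indexed outside $A\times B$, which is at most the right-hand side of (3). ∎

**Part (ii).** We treat row and column eigenvalues as budgets, to be shared among the terms of $c$. The separate treatment of large and small items is borrowed from work on scheduling and fair allocation (Lenstra, Shmoys and Tardos, 1990; Bansal and Sviridenko, 2006). Supports that make the Gram matrices diagonal go back at least to Franz (2002).

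Assume $c\neq0$, and discard the zero terms of $a$ and $b$. A *cell* is a pair $(i,j)$, and its *value* is $v_{ij}=\min(a_i,b_j)>0$. The value of a set of cells is the sum of their values. A *matching* is a set of cells in distinct rows and distinct columns.

Put $n_0=0$. For $l=1,2,\dots$, as long as $c_{n_{l-1}+1}>0$, define *level* $l$ by

$$\theta_l=c_{n_{l-1}+1},\qquad n_l=\#\{r:c_r>\theta_l/2\},\qquad u_l=\theta_l/8.$$

Note that $u_{l+1}\le u_l/2$. At level $l$, a cell is *heavy* if $v_{ij}>u_l/36$, and *light* otherwise. A *packet* of level $l$ is one of the following:

- a single heavy cell, on which the packet places the load $u_l$;
- a matching of light cells with value in $[u_l,37u_l/36]$, on each of whose cells the packet places the load $v_{ij}$.

We call these heavy and light packets. By removing cells one at a time, any matching of light cells with value at least $u_l$ can be reduced to a light packet.

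A *plan* lists $n_l$ packets for each level $l$. Within a level, the heavy packets must be distinct, while light packets may overlap or be repeated. Let $\rho_i$ and $\chi_j$ be the total loads that a plan places on row $i$ and column $j$.

*Step 1: few packets are missing from any rectangle.* Let $h_l$ be the number of heavy cells of level $l$ in $A\times B$. Put $d_l(A,B)=0$ if $A\times B$ contains a light packet of level $l$, and $d_l(A,B)=(n_l-h_l)_+$ otherwise. We claim that

$$\sum_lu_l\,d_l(A,B)\le\sum_{i\notin A}a_i+\sum_{j\notin B}b_j.\tag8$$

Consider a level with no light packet in $A\times B$. Let $I$ and $J$ count the terms of $a_A$ and $b_B$ exceeding $u_l/36$, so that $h_l=IJ$. Each of $\omega((a_A)_{>I},b_B)$ and $\omega(a_A,(b_B)_{>J})$ is the value of a matching of light cells in $A\times B$, and so is less than $u_l$. Hence

$$w_r(a_A,b_B)<\theta_l/4\quad\text{for all }r>h_l.$$

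Let $\mathcal L_r$ be the set of such levels with $h_l<r\le n_l$. The left-hand side of (8) equals $\sum_r\sum_{l\in\mathcal L_r}u_l$. If $\mathcal L_r$ is non-empty and $l$ is its first element, then $c_r>\theta_l/2$, and therefore

$$\sum_{l'\in\mathcal L_r}u_{l'}\le2u_l=\theta_l/4<c_r-w_r(a_A,b_B).$$

Summing over $r$ and using (3) proves (8).

*Step 2: some random plan has small expected loads.* Fix prices $\xi_i,\eta_j\ge0$ for the rows and columns. Define the price of a packet as the largest price of a row or column that it meets. At each level, choose the $n_l$ cheapest packets, each heavy packet being available once and each light packet arbitrarily often. There are enough packets, by (8) with nothing deleted.

For $x\ge0$, let $A_x=\{i:\xi_i\le x\}$ and $B_x=\{j:\eta_j\le x\}$. Exactly $d_l(A_x,B_x)$ of the packets chosen at level $l$ have price above $x$. A packet of level $l$ has total load at most $37u_l/36$. It thus contributes at most $3u_l$ times its price to $\sum_i\xi_i\rho_i+\sum_j\eta_j\chi_j$. By (8),

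$$\sum_i\xi_i\rho_i+\sum_j\eta_j\chi_j\le3\int_0^\infty\sum_lu_l\,d_l(A_x,B_x)\,dx\le3\Big(\sum_i\xi_ia_i+\sum_j\eta_jb_j\Big).$$

There are finitely many plans. If the convex hull of their load vectors were disjoint from $\{(\rho,\chi):\rho\le3a,\ \chi\le3b\}$, a strictly separating hyperplane would give non-negative prices contradicting this bound. Hence there is a random plan with

$$E\rho_i\le3a_i,\qquad E\chi_j\le3b_j\qquad\text{for all }i,j.\tag9$$

Let $s_l$ be its expected number of light packets at level $l$.

*Step 3: rounding the heavy packets.* Let $y^l_{ij}\in[0,1]$ be the probability that the heavy cell $(i,j)$ is used at level $l$. These numbers sum to $n_l-s_l$. The incidence matrix of a bipartite graph is totally unimodular. Consequently, there is a set $H_l$ of

$$\lceil n_l-s_l\rceil=n_l-\lfloor s_l\rfloor$$

heavy cells, with at most $\lceil\sum_jy^l_{ij}\rceil$ in row $i$ and at most $\lceil\sum_iy^l_{ij}\rceil$ in column $j$.

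Row $i$ contains heavy cells only at levels with $u_l<36a_i$, and these $u_l$ sum to at most $72a_i$. By (9),

$$\sum_lu_l\,\#\{j:(i,j)\in H_l\}\le3a_i+72a_i=75a_i.\tag{10}$$

The analogous bound holds for the columns.

*Step 4: rounding the light packets.* In this step we consider only levels with $s_l\ge1$. For a cell that is light at level $l$, let $x^l_{ij}$ be one third of the expected number of packets of that level containing it. By (9) and the definition of a light packet,

$$\sum_{l,j}\frac{v_{ij}}{a_i}x^l_{ij}\le1,\qquad\sum_{l,i}\frac{v_{ij}}{b_j}x^l_{ij}\le1,$$

$$\sum_jx^l_{ij}\le\frac{s_l}3,\qquad\sum_ix^l_{ij}\le\frac{s_l}3,\qquad\sum_{i,j}\frac{36v_{ij}}{u_l}x^l_{ij}\ge12s_l.$$

Since $v_{ij}=\min(a_i,b_j)$, the first two bounds imply $x^l_{ij}\le1$. Each variable appears in five of these linear forms, always with a coefficient in $[0,1]$.

Apply Lemma 4 to all these levels at once. We obtain sets $G_l$ of light cells such that

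$$\sum_l\sum_{j:(i,j)\in G_l}v_{ij}\le6a_i,\qquad\sum_l\sum_{i:(i,j)\in G_l}v_{ij}\le6b_j.\tag{11}$$

Fix $l$ and write $s=\lfloor s_l\rfloor\geq 1$. The value of $G_l$ is at least $(12s_l-5)u_l/36\ge7su_l/36$. The number of its cells in any row or column is an integer smaller than $(s+1)/3+5$, and hence at most $5s$.

We next find $s$ disjoint matchings in $G_l$, each of value at least $u_l/66$. Start with $11s$ empty matchings, and call one *full* once its value reaches $u_l/66$. Take the cells of $G_l$ in turn. Insert each into a matching which is not full and meets neither its row nor its column. Stop when $s$ matchings are full.

Before that time, at most $2(5s-1)+(s-1)<11s$ matchings are unavailable, so insertion is always possible. A full matching has value less than $u_l/66+u_l/36$. If the cells ran out first, the value of $G_l$ would be less than

$$11s\cdot\frac{u_l}{66}+s\cdot\frac{u_l}{36}=\frac{7su_l}{36},$$

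which is a contradiction.

*Step 5: constructing $\Sigma$.* For each cell of $H_l$, form the matrix with the entry $\sqrt{\theta_l}$ in that cell and zeros elsewhere. For each full matching of level $l$, form the matrix with entries $\sqrt{528\,v_{ij}}$ on the matching and zeros elsewhere.

Level $l$ now has $n_l$ matrices with disjoint supports. Each has squared Frobenius norm at least $\theta_l$, because $528u_l/66=\theta_l$. Use the matrices of all levels in (1). The contribution of level $l$ alone shows that $\lambda_{n_l}(\Sigma)\ge\theta_l$. Therefore

$$\lambda_r(\Sigma)\ge\theta_l\ge c_r\qquad\text{for }n_{l-1}<r\le n_l.$$

Every matrix is supported on a matching, so $\Sigma_1$ and $\Sigma_2$ are diagonal. By (10) and (11), their diagonal entries are at most $(8\cdot75+528\cdot6)a_i=3768\,a_i$ and $3768\,b_j$. Lemma 1(ii) completes the proof. ∎

### C Proof of Theorem 2

Suppose $(a^*,b^*,c^*)$ is as in the definition of $D$. Lemma 1 gives $c/D\preceq(a,b)$, together with the two permuted relations. Theorem 1(i) then gives $\kappa\le D$.

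Conversely, let $\kappa=\kappa(a,b,c)$ be finite. Deleting all terms of one spectrum in (3) gives $|c|\le\kappa|a|$ and $|a|\le\kappa|c|$, so $\kappa\ge1$. By Theorem 1(ii) and Lemma 1(i), there are three attainable triples with the following property. In the first, second and third of them, respectively, $a$, $b$ and $c$ appear exactly, and the other two spectra are at most $3800\kappa$ times their targets.

By Lemma 2, the sum of these triples is attainable. It lies between $(a,b,c)$ and $(1+7600\kappa)(a,b,c)$, and $1+7600\kappa\le8000\kappa$. ∎

### D Proofs for Section 3

**Lemma 5.** *Let $\alpha,\beta>0$ and $m,n\ge1$. Suppose that $c$ has at most $mn$ non-zero terms, and that*

$$|c|\le\min(m\alpha,n\beta),\qquad c_1\le\min(m,n)\min(\alpha,\beta).$$

*Then $c/8$ satisfies the deletion inequalities for $(\alpha^{[m]},\beta^{[n]})$.*

*Proof.* Put $S=\min(m\alpha,n\beta)$ and $\gamma=\min(\alpha,\beta)$. Keep $m'$ rows and $n'$ columns. The right-hand side of (3) is at least

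$$S(2-m'/m-n'/n)\ge S\big(1-m'n'/(mn)\big).$$

This settles the case $m'n'\le mn/2$. Otherwise $m'>m/2$ and $n'>n/2$. Since $c$ is non-increasing, its terms with $r>m'n'$ sum to at most $S(1-m'n'/(mn))$. It remains to show that $w_r\ge c_r/8$ for $r\le m'n'$.

If $r\le m'n'/4$, then $IJ<r$ forces $I<m'/2$ or $J<n'/2$. Hence $w_r\ge\gamma\min(m,n)/4\ge c_r/4$. If $m'n'/4<r\le m'n'$, then $IJ<r$ forces $I<m'$ or $J<n'$. Hence $w_r\ge\gamma$, while $c_r\le S/r\le8S/(mn)\le8\gamma$. ∎

We use Lemma 5 as follows. Suppose $a_m\gtrsim\alpha$ and $b_n\gtrsim\beta$. By Theorem 1(ii), $(a,b)$ carries, up to a bounded factor, every spectrum with at most $mn$ non-zero terms that meets the two bounds of the lemma up to bounded factors. We say that such a spectrum is carried by the *block* $(m,\alpha;n,\beta)$. By Lemma 1(iii), a maximum of boundedly many such spectra is also carried up to a bounded factor.

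By Theorems 1 and 2, a triple is attainable in order exactly when each of its spectra is carried by the other two up to a bounded factor. In that case, $c_r\lesssim w_r(a,b)$, $a_r\lesssim w_r(b,c)$ and $b_r\lesssim w_r(a,c)$.

**Proof of Theorem 3.** Let $a$ and $b$ be as in (4).

*Necessity.* Comparing traces gives $|c|\lesssim N$. Next,

$$\omega(a_{>k_1},b)\le p_2^2,\qquad\omega(a,b_{>k_2})\le k_1p_1+p_2^2,\qquad\omega(a,b_{>p_2})=0.$$

Taking $(I,J)=(k_1,k_2)$ and $(I,J)=(k_1,p_2)$ in (2) gives the rest of (5).

Let $k_1>0$, and put $Q=\sum_{j\le p_2}\min(c_j,p_1)$. If $k_2>0$, put $m=\lceil k_1/k_2\rceil$, so that $k_2(m-1)<k_1$. Then

$$N=a_{k_1}\lesssim\omega(b_{>k_2},c)+\omega(b,c_{>m-1})\le2Q+k_2c_m.$$

If $k_2=0$, the choice $(I,J)=(0,N)$ gives $N\lesssim\omega(b,c)=Q$. This proves (6). Exchanging rows and columns proves (7).

*Sufficiency.* By (5), $c$ is at most a constant times the maximum of

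$$N^{[k_1k_2]},\qquad p_1^{[k_1p_2]},\qquad\big(\min(c_r,p_2^2)\big)_{r\ge1},$$

where empty lists are omitted. These are carried by the respective blocks $(k_1,N;k_2,N)$, $(k_1,N;p_2,p_1)$ and $(p_1,p_2;p_2,p_1)$ of $(a,b)$.

Next, $a=\max(p_2^{[p_1]},N^{[k_1]})$. The first spectrum is carried by the block $(p_2,p_1;N,1)$ of $(b,c)$. For the second, suppose $k_1>0$. By (6), there is a fixed $\delta\in(0,1]$ such that, in each dimension, one of the following holds.

- $k_2>0$ and $c_m\ge\delta N$. Then the block $(k_2,N;m,N)$ carries $N^{[k_1]}$.
- $Q\ge\delta N$. Put $n=\lceil\delta p_2/2\rceil$. Then $c_n\ge\delta p_1/2$, since otherwise $Q<(n-1)p_1+\delta N/2<\delta N$. The block $(p_2,p_1;n,\delta p_1/2)$ carries $N^{[k_1]}$ once $p_2\ge k_1$.

The argument for $a$ does not use $p_1\ge p_2$, so it applies to $b$ as well, with (7) in place of (6). ∎

**Proof of Corollary 1.** Assume without loss of generality that $p_1\ge p_2$, and apply Theorem 3 to $c=(N^{[k]},1^{[N-k]})$. Since $p_1=o(N)$, condition (5) holds exactly when $k\le k_1k_2$ or $p_1\lesssim p_2$. The sums in (6) and (7) are $o(N)$, so these conditions reduce to $k_1\le kk_2$ and $k_2\le kk_1$. ∎

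**Proof of Corollary 2.** Write $p=\min(p_1,p_2)$.

*Necessity.* Let $I$ and $J$ count the terms of $a$ and $b$ exceeding $\mu_r(a,b)$. The definition of $\mu_r$ gives $IJ<r$. In each of $\omega(a_{>I},b)$ and $\omega(a,b_{>J})$, the first $k_0$ terms are at most $\mu_r(a,b)$, and the others sum to at most $p^2$. Thus $c_r\lesssim\mu_r(a,b)+p^2$. For the pairs $(b,c)$ and $(a,c)$, the same argument applies, with the remaining terms summing to at most $p_2$ and $p_1$ respectively.

*Sufficiency.* The spectrum $c$ is at most a constant times the maximum of $1^{[N]}$, $(p^2)^{[k_0]}$ and the spectra $\mu_r(a,b)^{[r]}$ for $r\le k_0$. The first two are carried by the block $(p_1,p_2;p_2,p_1)$. The spectrum $\mu_r(a,b)^{[r]}$ is carried by $(i,a_i;j,b_j)$, where $(i,j)$ attains the maximum defining $\mu_r$.

Similarly, $a$ is at most a constant times the maximum of $p_2^{[p_1]}$ and the spectra $\mu_r(b,c)^{[r]}$. The first is carried by the block $(p_2,p_1;N,1)$ of $(b,c)$, and the others are carried as before. The case of $b$ is symmetric. ∎

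## References

Bansal, N. and M. Sviridenko (2006). The Santa Claus problem. *Proceedings of STOC 2006*, 31–40.

Beck, J. and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

Bulois, M., R. Denis and N. Ressayre (2025). An algorithm to compute the Kronecker cone and other moment cones. arXiv:2505.08812.

Bürgisser, P., C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson (2018). Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. *Proceedings of FOCS 2018*, 883–897.

Cen, Z. and C. Lam (2025). On testing Kronecker product structure in tensor factor models. arXiv:2501.11208.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

De Lathauwer, L., B. De Moor and J. Vandewalle (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications* 21, 1253–1278.

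Domanov, I., A. Stegeman and L. De Lathauwer (2017). On the largest multilinear singular values of higher-order tensors. *SIAM Journal on Matrix Analysis and Applications* 38; arXiv:1612.03751.

Franz, M. (2002). Moment polytopes of projective G-varieties and tensor products of symmetric group representations. *Journal of Lie Theory* 12, 539–549.

Hackbusch, W. and A. Uschmajew (2017). On the interconnection between the higher-order singular values of real tensors. *Numerische Mathematik* 135, 875–894.

He, Y., X.-B. Kong, L. Trapani and L. Yu (2021). Vector or matrix factor model? A strong rule helps! arXiv:2110.01008. Also titled *One-way or two-way factor model for matrix sequences?*

Klyachko, A. (2004). Quantum marginal problem and representations of the symmetric group. arXiv:quant-ph/0409113.

Lenstra, J. K., D. B. Shmoys and É. Tardos (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 259–271.

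Morelli, S. (2026). Dimension-free marginal inequalities for pure three-party states. arXiv:2610.28162.

O'Shea, L. and R. Sjamaar (2000). Moment maps and Riemannian symmetric pairs. *Mathematische Annalen* 317, 415–457; arXiv:math/9902059.

Ressayre, N. (2019). Horn inequalities for nonzero Kronecker coefficients. *Advances in Mathematics* 356, 106809.

Vergne, M. and M. Walter (2017). Inequalities for moment cones of finite-dimensional representations. *Journal of Symplectic Geometry* 15, 1209–1250.

Wang, D., X. Liu and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208, 231–248.
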